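\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb}
\usepackage[a4paper,margin=27mm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newenvironment{proof}{\noindent{\bf Proof}.}{\hfill$\Box$\medskip}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\ut}{{\tilde u}}
\newcommand{\lin}{\mathbf{K}}
\newcommand{\lint}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}

\title{A sharp tail condition for the central limit theorem at large times\\
in a stable network where customers join the shortest of several queues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}\small
{\em Abstract\/}. We study $N$ queues with service rate $\beta$, fed at total
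rate $N\alpha<N\beta$ by customers who each join the shortest of $L\ge2$ sampled
queues. The initial lengths are i.i.d., with a fixed law of tail $u_0$. Graham's
functional central limit theorem (CLT) then holds on bounded time intervals for
every $u_0$. We prove that it persists at arbitrarily large times if
$u_0(k)=o(k^{-\gamma_c})$, where $\gamma_c=2/(4L-3)$, and that no weaker upper
bound on the tail suffices. For a St.~Petersburg law with tail of order
$k^{-\gamma_c}$, the fluctuations of the fraction of busy servers have
non-Gaussian limit points at suitable times. For tails $O(k^{-\gamma})$ with
$0<\gamma\le\gamma_c$, the root mean square error on each coordinate of the
mean-field limit is $O(N^{-\gamma/(2-(4L-5)\gamma)})$ uniformly in time, and
St.~Petersburg laws attain this order.
\end{quote}

\section{Introduction}

\subsection{The queuing model}

Each of $N$ queues has an exponential server of rate $\beta$ and unlimited
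waiting room. At the instants of a Poisson process of rate $N\alpha$, a customer
samples $L$ distinct queues uniformly and enters a shortest one among them, with
ties broken at random. Throughout, $L\ge2$ and $\rho=\alpha/\beta\in(0,1)$ are
fixed.

Let $R^N_t(k)$ be the fraction of queues holding at least $k$ customers at time
$t$, so that $R^N_t(1)$ is the fraction of busy servers. We write $\mathcal W$
for the set of nonincreasing sequences $v:\NN\to[0,1]$ with $v(0)=1$, and
$\mathcal V$ for those which tend to $0$. Let
$\pi_N(x)=\prod_{i=0}^{L-1}(Nx-i)/(N-i)$, and let $(e_k)$ be the canonical
basis. The Markov process $R^N$ jumps from $v$ to $v\pm e_k/N$ at rate
$NF^N_\pm(v)(k)$, where for $k\ge1$
\[
F^N_+(v)(k)=\alpha\bigl(\pi_N(v(k-1))-\pi_N(v(k))\bigr),\qquad
F^N_-(v)(k)=\beta\bigl(v(k)-v(k+1)\bigr).
\]
We set $F^N=F^N_+-F^N_-$. Unless otherwise stated, {\em the initial lengths are
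i.i.d.\ copies of a random variable $X$ whose law does not depend on $N$}, and
$u_0\in\mathcal V$ is given by $u_0(k)=\PP(X\ge k)$.

\subsection{Laws of large numbers}

The mean-field equation $\dot u=F(u)$ reads
\begin{equation}\label{ode}
\dot u_t(k)=\alpha\bigl(u_t(k-1)^L-u_t(k)^L\bigr)-\beta\bigl(u_t(k)-u_t(k+1)\bigr),
\qquad k\ge1 .
\end{equation}
It defines an order-preserving flow $(\phi_t)_{t\ge0}$ on $\mathcal W$, and $R^N$
converges to $u_t=\phi_t(u_0)$ on bounded time intervals. Its fixed point in
$\mathcal V$ is $\ut(k)=\rho^{(L^k-1)/(L-1)}$, which is the limit of $R^N$ in
equilibrium. See Vvedenskaya et al.~\cite{VDK}, Mitzenmacher~\cite{Mitz} and
Graham~\cite{G00}, and for rates in equilibrium Ying~\cite{Ying} and
Gast~\cite{Gast}.

The closest time-uniform results we know are those of Luczak and
McDiarmid~\cite{LM}, for sampling with replacement. If $X$ has a large enough
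exponential moment, the law of one queue is within $O(N^{-\eps})$ of its
mean-field limit in total variation, for some $\eps>0$ and uniformly in time
(their Theorem~1.3). If $X$ has some exponential moment, the law of two queues is
within $O(N^{-1}\log^4N)$ of the product of its marginals, again uniformly in
time (their Theorem~1.5).

\subsection{Central limit theorems}

Graham~\cite{G03} proved that, on bounded time intervals, the fluctuations
\[
Z^N=\sqrt N\,(R^N-u)
\]
converge to an Ornstein-Uhlenbeck process $Z$ whenever the initial data converge
suitably. This covers every law for $X$. Other finite-horizon results are in
Luczak and Norris~\cite{LN} and Budhiraja and Friedlander~\cite{BF}.
Graham~\cite{G05} also proved a CLT in equilibrium, and time-uniform moment
bounds for networks started at distance $O(N^{-1/2})$ from $\ut$.

The network is ergodic, and $\ut$ attracts every solution in $\mathcal V$
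(Lemma~\ref{apriori} below). One may therefore expect the transient and
equilibrium CLTs to be two ends of one theorem, valid at all times. We show that
this is false, and find the exact tail bound under which it is true. For $L=2$, a
finite moment of order $2/5$ is enough, and moments of all lower orders are not.

Here is a heuristic for this exponent. Suppose that a small fraction $a$ of the
queues start at a large length $n$. The routing rule holds them together in a
cluster of width $a^{1-L}$, which drains at speed $\beta-\alpha a^{L-1}$. When
the cluster empties, the fraction of busy servers drops by about $a$. The sampled
value of $a$ fluctuates by $\sqrt{a/N}$, and this shifts the time of the drop by
$na^{L-2}\sqrt{a/N}$. During the drop, $Z^N_t(1)$ thus acquires a term of order
\[
\sqrt N\times na^{L-2}\sqrt{a/N}\times \frac{a}{a^{1-L}}=n\,a^{2L-3/2},
\]
which is negligible only if $a=o(n^{-2/(4L-3)})$.

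The cluster is a shock for (\ref{ode}), which is a lattice Burgers equation
similar to those of Henkin and Polterovich~\cite{HP}. Ferrari and
Fontes~\cite{FF} proved for the exclusion process that a shock inherits its
fluctuations from the initial data. Here the shocks have vanishing height and
cross a boundary layer, and we need estimates which are sharp in this height.

Section~\ref{S2} states the results. Section~\ref{S3} proves the upper bounds and
the CLT, and Section~\ref{S4} constructs the counterexamples.

\section{The central limit theorem at large times}\label{S2}

We use the Hilbert spaces $L_2(w)$ of \cite{G03}, made of the sequences $y$ with
$y(0)=0$ and $\sum_{k\ge1}y(k)^2/w(k)<\infty$, here with the norm topology. We
fix positive weights such that $\sum_k1/w(k)<\infty$. One example is $w(k)=k^2$,
for which Theorem~2.4 in \cite{G03} applies to every $u_0$. For a random sequence
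$Y$ we set
\[
\nn{Y}=\sup_{k}\EE\bigl(Y(k)^2\bigr)^{1/2}.
\]

Let $\lint=DF(\ut)$, and let $(M(k))_{k\ge1}$ be independent two-sided Brownian
motions with variances $2\beta(\ut(k)-\ut(k+1))$ per unit time. The stationary
Ornstein-Uhlenbeck process of \cite{G05}, and its version started at $0$, are
\begin{equation}\label{ou}
\tilde Z_s=\int_{-\infty}^s e^{(s-q)\lint}\,dM_q,\qquad
Y_s=\int_0^s e^{(s-q)\lint}\,dM_q .
\end{equation}
We say that $u_0$ satisfies the {\em CLT at large times} if, for every
deterministic sequence $t_N\to\infty$, the processes $(Z^N_{t_N+s})_{s\ge0}$
converge in law to $\tilde Z$ in $\DD(\RR_+,L_2(w))$.

This property makes Graham's theorem uniform in time. Indeed, consider finitely
many coordinates. A diagonal argument shows that $Z_t$ converges in law to
$\tilde Z_0$. Treating bounded and unbounded sequences of times separately, the
Prokhorov distance between the laws of $Z^N_t$ and $Z_t$ then tends to $0$
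uniformly in $t\ge0$.

Set
\[
\gamma_c=\frac2{4L-3},\qquad
\kappa=\kappa(\gamma)=\frac{\gamma}{2-(4L-5)\gamma}\quad\text{for }0<\gamma\le\gamma_c .
\]
The function $\kappa$ increases from $0$ to $\kappa(\gamma_c)=1/2$.

\begin{thm}\label{upper}
(a) If $u_0(k)=O(k^{-\gamma})$ with $0<\gamma\le\gamma_c$, then
$\sup_{t\ge0}\nn{R^N_t-u_t}=O(N^{-\kappa})$.
\\
(b) If $u_0(k)=o(k^{-\gamma_c})$, in particular if $\EE(X^{\gamma_c})<\infty$,
then $u_0$ satisfies the CLT at large times.
\end{thm}

The next theorem shows that neither statement can be improved. It involves only
the coordinate $k=1$, so that no change of weights can help.

\begin{thm}\label{lower}
Let $0<\gamma\le\gamma_c$, let $\Theta$ be a large enough integer, and let
\[
\PP(X=\Theta^i)=(1-\Theta^{-\gamma})\,\Theta^{-\gamma i},\qquad i\ge0,
\]
so that $\Theta^{-\gamma}k^{-\gamma}\le u_0(k)\le k^{-\gamma}$ for $k\ge1$. There
are deterministic times $t_N\asymp N^{\kappa/\gamma}$ with the following
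properties.
\\
(a) If $\gamma<\gamma_c$, then for some $\theta>0$
\[
\liminf_{N\to\infty}\ \inf_{m\in\RR}\
\PP\bigl(|R^N_{t_N}(1)-m|\ge\theta N^{-\kappa}\bigr)\ge\frac1{20}.
\]
(b) If $\gamma=\gamma_c$, then $(Z^N_{t_N}(1))_N$ is tight. Each of its limit
points is the law of $\tilde Z_0(1)+\xi$, with $\xi$ bounded, nonconstant and
independent of $\tilde Z_0(1)$. No limit point is Gaussian.
\end{thm}

In case (a), no deterministic correction to the mean-field limit restores the
rate $N^{-1/2}$. Moreover the variance of $R^N_{t_N}(1)$ is of order
$N^{-2\kappa}\gg N^{-1}$. By exchangeability, so is the covariance of the
indicators that two given servers are busy. Thus the time-uniform chaos rate
$N^{-1+o(1)}$ fails for these laws.

\begin{thm}\label{iff}
Let $h\in\mathcal V$.
\\
(a) We have $\sup_{N,t}\nn{Z^N_t}<\infty$ for every $u_0\le h$ in $\mathcal V$ if
and only if $h(k)=O(k^{-\gamma_c})$. Otherwise, for some $u_0\le h$ the family
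$(Z^N_t(1))_{N,t}$ is not tight.
\\
(b) Every $u_0\le h$ in $\mathcal V$ satisfies the CLT at large times if and only
if $h(k)=o(k^{-\gamma_c})$.
\end{thm}

This characterizes the tail {\em bounds} which ensure each property. We do not
claim that each individual law with a heavier tail violates it.

\section{The proof of the upper bounds}\label{S3}

Positive constants $c$ and $C$ depend only on $(\alpha,\beta,L)$ and may change
from line to line, whereas $O$, $o$ and $\asymp$ may depend on $u_0$. Fix
$\eps_0>0$ and $\sigma$ such that
\[
L\eps_0\le\frac14,\qquad \alpha':=\frac{\alpha}{1-2\eps_0}<\beta,\qquad
1<\sigma<\frac{\beta}{\alpha'},
\]
and set $\|y\|_\sigma=\sum_{k\ge1}\sigma^k|y(k)|$. Operations on sequences are
termwise, and sequences denoted by $y$ vanish at $0$. We write
$\partial f(k)=f(k-1)-f(k)$ for $k\ge1$, and $\partial f(0)=0$.

\subsection{Linear equations}

For a sequence $b$ with $0\le b\le\alpha L$, let
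\[
\lin_by(k)=\beta\bigl(y(k+1)-y(k)\bigr)+\partial(by)(k),\qquad k\ge1 .
\]
For $v,v'\in\mathcal W$ we have
\begin{equation}\label{diff}
F(v)-F(v')=\lin_b(v-v'),\qquad b=\alpha\sum_{i=0}^{L-1}v^i\,v'^{\,L-1-i}.
\end{equation}
When $b$ depends on time, $U_{t,s}$ denotes the propagator of
$\dot y_t=\lin_{b_t}y_t$. This is the forward equation of a birth and death
process killed at $0$, so $U_{t,s}$ preserves positivity and contracts $\ell_1$.
If $g(0)=0$, $g(k)=O(\sigma^k)$ and $\|y_0\|_\sigma<\infty$, then
\begin{equation}\label{dual}
\frac{d}{dt}\sum_{k\ge1}g(k)y_t(k)=\sum_{k\ge1}
\Bigl(b_t(k)\bigl(g(k+1)-g(k)\bigr)-\beta\bigl(g(k)-g(k-1)\bigr)\Bigr)y_t(k).
\end{equation}
Since $F$ is polynomial on $\ell_\infty$, the flow is smooth, and
$D\phi_t(v)=U_{t,0}$ for $b_s=\alpha L\phi_s(v)^{L-1}$.

Part (a) below is a weighted $\ell_1$ argument in the spirit of \cite{Mitz}.
Part (b) is a lattice analogue of the density bounds for diffusions with bounded
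drift, for which see Qian and Zheng~\cite{QZ}.

\begin{lem}\label{linear}
(a) If $b_t(k)\le\alpha'$ for all $t$ and all $k\ge K$, then
$\|U_{t,s}y\|_\sigma\le C_Ke^{-c_K(t-s)}\|y\|_\sigma$, with positive constants
depending also on $K$.
\\
(b) If $b\le\alpha LB$ with $0<B\le1$, and $\omega(r)=B+(1+r)^{-1/2}$, then
\begin{equation}\label{smooth}
\|U_{t,s}\partial f\|_\infty\le C\omega(t-s)\|f\|_\infty,\qquad
\|U_{t,s}y\|_\infty\le C\bigl(1+(t-s)B^2\bigr)\|y\|_\infty .
\end{equation}
\end{lem}

\begin{proof}
(a) We may take $y\ge0$. Let $g(k)=d(1)+\cdots+d(k)$, where $d(1)=1$ and
$d(k+1)/d(k)$ equals $\beta/(2\alpha L)$ for $k<K$ and $\sigma$ for $k\ge K$.
Both $d(k)$ and $g(k)$ are of order $\sigma^k$, and
$b_t(k)d(k+1)-\beta d(k)\le-\min(\beta/2,\beta-\sigma\alpha')\,d(k)$. Apply
(\ref{dual}).

(b) Let $f_s=f$ and, with $b_t(0)$ set to $0$,
\[
\dot f_t(k)=\beta\bigl(f_t(k+1)-f_t(k)\bigr)+b_t(k)\bigl(f_t(k-1)-f_t(k)\bigr),
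\qquad k\ge0 .
\]
Then $y_t=\partial f_t$ equals $U_{t,s}\partial f$. The maximum principle gives
$\|f_t\|_\infty\le\|f\|_\infty$, hence $\|y_t\|_\infty\le2\|f\|_\infty$.

The propagator for $b=0$ is $P_ry(k)=\sum_jp_r(j)y(k+j)$, with $p_r$ the Poisson
law of mean $\beta r$. This law is unimodal, so summation by parts gives
$\|P_r\partial f\|_\infty\le2\|p_r\|_\infty\|f\|_\infty\le C_0r^{-1/2}\|f\|_\infty$.
Let $\tau=(2\pi C_0\alpha LB)^{-2}$, $s'=\max(s,t-\tau)$ and
$m=\sup_{r\le t-s'}r^{1/2}\|y_{s'+r}\|_\infty$. The Duhamel formula
\[
y_{s'+r}=P_r\partial f_{s'}+\int_0^rP_{r-q}\,\partial(b_{s'+q}y_{s'+q})\,dq
\]
yields $m\le C_0\|f\|_\infty+\pi C_0\alpha LB\tau^{1/2}m$, that is,
$m\le2C_0\|f\|_\infty$. This proves the first bound. The second follows from it
and from $U_{t,s}y=P_{t-s}y+\int_s^tU_{t,q}\,\partial(b_qP_{q-s}y)\,dq$.
\end{proof}

\subsection{The nonlinear flow}

We first describe the equilibria in which a fraction $a\in[0,\eps_0]$ of the
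queues are infinite. Let $J(a)=\beta a-\alpha a^L$, so that
$3\beta/4\le J'\le\beta$, and define $\ut^a$ by
\[
\ut^a(0)=1,\qquad \beta\ut^a(k+1)=\alpha\ut^a(k)^L+J(a).
\]
Then $F(\ut^a)=0$ and $\ut^0=\ut$.

\begin{lem}\label{profile}
For $0\le a'\le a\le\eps_0$ we have $\ut^a\in\mathcal W$, and for $k\ge1$
\[
0\le\ut^a(k)-a\le(\alpha'/\beta)^k,\qquad
(a-a')/2\le\ut^a(k)-\ut^{a'}(k)\le C(a-a').
\]
\end{lem}

\begin{proof}
We have $\ut^a(k+1)-a=\rho(\ut^a(k)^L-a^L)$, and
$0\le x^L-a^L\le(x-a)/(1-a)$ for $a\le x\le1$. This gives monotonicity and the
first bound. The difference $d=\ut^a-\ut^{a'}$ satisfies $d(0)=0$ and
\[
(a-a')/2\le d(k+1)\le L\ut^a(k)^{L-1}d(k)+a-a'.
\]
The coefficient of $d(k)$ is at most $L$, and is at most $1/2$ as soon as
$(\alpha'/\beta)^k\le\eps_0$.
\end{proof}

For $0<\eps\le\eps_0$, we use from now on the notation
\[
\Psi(v)=1+\|(v-\eps)^+\|_\sigma,\qquad B=\eps^{L-1},\qquad
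H_t=tB^2+\log(1/\eps),
\]
with $\omega$ as in Lemma~\ref{linear}. Note that $H_t\ge1$ and
$v(k)\le\eps+\Psi(v)\sigma^{-k}$. Since $1+t\le B^{-2}(1+tB^2)$,
\begin{equation}\label{omega}
\int_0^t\omega(s)^2\,ds\le CH_t,\qquad
\omega(q)\le(1+s-q)^{1/2}\omega(s)\quad\text{for }q\le s .
\end{equation}

\begin{lem}\label{apriori}
There is a constant $\lambda>0$ such that, for $0<\eps\le\eps_0$,
$v\in\mathcal W$ and $t\ge0$:
\\
(a) $\Psi(\phi_t(v))\le C(1+e^{-\lambda t}\Psi(v))$ and
$\|\phi_t(v)-\ut\|_\infty\le C(\eps+e^{-\lambda t}\Psi(v))$;
\\
(b) $\|D\phi_t(v)y\|_\sigma\le C\Psi(v)^2e^{-\lambda t}\|y\|_\sigma$;
\\
(c) if $N\eps$ is an integer, then
$\EE(\Psi(R^N_t)\mid R^N_0)\le C(1+e^{-\lambda t}\Psi(R^N_0))$.
\end{lem}

\begin{proof}
Each statement stays true when $\lambda$ is decreased.

(a) Apply (\ref{diff}) to $\phi_t(v)$ and $\ut^\eps$. By Lemma~\ref{profile},
$b_t(k)\le\alpha/(1-\ut^\eps(k))\le\alpha'$ for $k\ge C$. Positivity and
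Lemma~\ref{linear}(a) give
$\|(\phi_t(v)-\ut^\eps)^+\|_\sigma\le Ce^{-\lambda t}\Psi(v)$. In the same way
$\|(\ut-\phi_t(v))^+\|_\sigma\le Ce^{-\lambda t}\|\ut\|_\sigma$. We conclude by
Lemma~\ref{profile}.

(b) Let $y\ge0$ and $y_t=D\phi_t(v)y$. Here
$b_t\le\alpha/4+C(\phi_t(v)-\eps)^+$ and $\|y_t\|_\infty\le\|y\|_1$. Formula
(\ref{dual}) with $g(k)=\sigma^k$ for $k\ge1$, together with (a), gives
\[
\frac d{dt}\|y_t\|_\sigma
\le(\sigma-1)\sum_{k\ge1}\sigma^k\bigl(b_t(k)-\beta/\sigma\bigr)y_t(k)
\le-c\|y_t\|_\sigma+C\Psi(v)\|y\|_\sigma .
\]
Thus $\|y_t\|_\sigma\le C\Psi(v)\|y\|_\sigma$ for all $t$. After time
$t_0=\lambda^{-1}\log\Psi(v)$ we have $\phi_t(v)(k)\le\eps+C\sigma^{-k}$, so that
Lemma~\ref{linear}(a) applies with $K\le C$. Hence, for some
$\lambda'\in(0,\lambda]$ and all $t\ge0$,
$\|y_t\|_\sigma\le C\Psi(v)e^{-\lambda'(t-t_0)}\|y\|_\sigma$. Finally
$e^{\lambda't_0}\le\Psi(v)$.

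(c) Let $v$ be a state of $R^N$ and $\hat v=\max(v,\eps)$. The generator applied
to $\Psi$ at $v$ is the finite sum
\[
\sum_{k\ge1}\sigma^k\bigl(F^N_+(v)(k)1_{v(k)\ge\eps}-F^N_-(v)(k)1_{v(k)>\eps}\bigr)
\le\sum_{k\ge1}\sigma^kF^N(\hat v)(k).
\]
The function $\pi_N$ is nondecreasing and convex on the multiples of $1/N$ in
$[0,1]$, so $\pi_N(\hat v)-\pi_N(\eps)\le(\hat v-\eps)/(1-\eps)$. Summing by
parts, the right-hand side is at most
$\alpha\sigma-(\sigma-1)(\beta/\sigma-\alpha')\|\hat v-\eps\|_\sigma\le C-c\Psi(v)$.
The Dynkin formula, with localization and the Fatou Lemma, gives (c).
\end{proof}

Set $\delta=\lambda/9$, and say that $v\in\mathcal W$ is {\em $t$-good} if
$\Psi(v)\le(1+\sigma)e^{\delta t}$. For such $v$, the bounds of
Lemma~\ref{linear}(b) survive the large birth rates near the origin.

\begin{lem}\label{deriv}
If $v$ is $t$-good, then (\ref{smooth}) holds for $U_{t,0}=D\phi_t(v)$, and for
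$j\ge1$
\begin{gather*}
\|D\phi_t(v)y\|_\sigma\le Ce^{-7\delta t}\|y\|_\sigma,\\
\|D^2\phi_t(v)(e_j,e_j)\|_\infty\le
C\min\bigl\{\sigma^je^{-5\delta t},\ \eps^{L-2}\omega(t)H_t+\omega(t)^2\bigr\}.
\end{gather*}
For every $v\in\mathcal W$ we have $\|D\phi_t(v)e_j\|_\infty\le1$,
$\|D\phi_t(v)\partial f\|_\infty\le C\|f\|_\infty$ and
$\|D^2\phi_t(v)(e_j,e_j)\|_\infty\le Ct$.
\end{lem}

\begin{proof}
Let $v_s=\phi_s(v)$, $b_s=\alpha Lv_s^{L-1}$ and $y_s=U_{s,0}e_j$. Then
\begin{equation}\label{second}
D^2\phi_t(v)(e_j,e_j)=\alpha L(L-1)\int_0^tU_{t,s}\,\partial(v_s^{L-2}y_s^2)\,ds .
\end{equation}
The last three bounds follow from the $\ell_1$ contraction and from
Lemma~\ref{linear}(b) with $B$ replaced by $1$.

Let $v$ be $t$-good. By Lemma~\ref{apriori}, for $q\le s\le t$,
\begin{equation}\label{wt}
\Psi(v_q)\le Ce^{\delta(t-q)},\qquad
\|U_{s,q}y\|_\sigma\le Ce^{2\delta(t-q)-9\delta(s-q)}\|y\|_\sigma .
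\end{equation}
In particular $\|U_{t,s}y\|_\sigma\le Ce^{-7\delta(t-s)}\|y\|_\sigma$ and
$\|y_s\|_\sigma\le C\sigma^je^{2\delta t-9\delta s}$. As $0\le y_s\le1$, this
bounds (\ref{second}) by $C\sigma^je^{-5\delta t}$.

Let $U'$ be the propagator for $b'=\min(b,\alpha LB)$, which satisfies
(\ref{smooth}). We have $\|b_q-b'_q\|_\sigma\le C\Psi(v_q)$. The Duhamel formula
and (\ref{wt}) give, for $r\le s\le t$,
\begin{equation}\label{duh}
\|(U_{s,r}-U'_{s,r})y\|_\sigma
\le Ce^{3\delta(t-s)}\int_r^se^{-6\delta(s-q)}\|U'_{q,r}y\|_\infty\,dq .
\end{equation}
Taking $s=t$ and using (\ref{omega}), we see that (\ref{smooth}) holds for
$U_{t,r}$ for all $r\le t$.

Since $e_j=-\partial1_{[j,\infty)}$, the sequence $y'_s=U'_{s,0}e_j$ satisfies
$\|y'_s\|_\infty\le C\omega(s)$, and (\ref{duh}) gives
$\|y_s-y'_s\|_\sigma\le Ce^{3\delta(t-s)}\omega(s)$. So $v_s^{L-2}y_s^2$ is the
sum of $\min(v_s,\eps)^{L-2}(y'_s)^2$, which is bounded by
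$C\eps^{L-2}\omega(s)^2$, and of a remainder whose norm $\|\cdot\|_\sigma$ is at
most $Ce^{6\delta(t-s)}\omega(s)^2$. Hence (\ref{second}) is bounded by
\[
C\int_0^t\bigl(\eps^{L-2}\omega(t-s)+e^{-\delta(t-s)}\bigr)\omega(s)^2\,ds .
\]
We conclude using (\ref{omega}) and
$\omega(t-s)\omega(s)^2\le C\omega(t)\bigl(\omega(s)^2+\omega(t-s)^2\bigr)$.
\end{proof}

\subsection{Bounds on the fluctuations}

Let $c_0=\delta/(4\log\sigma)$ and $k_t=\lceil c_0t\rceil$. Choose a constant
$t_*>0$ such that $\sum_{0\le k<k_t}\sigma^k\le e^{\delta t/2}$ for $t\ge t_*$.
For such $t$ and $v\in\mathcal W$,
\begin{equation}\label{init}
v(k_t)\le\eps\ \Longrightarrow\ \Psi(v)\le e^{\delta t/2}.
\end{equation}
We call $(N,t,\eps)$ {\em admissible} if
\[
t\ge t_*,\qquad N\eps\in\NN,\qquad \max\{2u_0(k_t),N^{-3/4}\}\le\eps\le\eps_0 .
\]
We interpolate between $Q_0=R^N_t$ and $Q_t=\phi_t(R^N_0)$ by switching off the
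noise during the last $r$ units of time:
\[
Q_r=\phi_r(R^N_{t-r}),\qquad 0\le r\le t .
\]
Applying the generator to the flow in this way is a classical device, used for
this model in \cite{Ying,Gast}.

\begin{lem}\label{noise}
If $(N,t,\eps)$ is admissible and $0\le r\le T\le t$, then
$\|u_t-\ut\|_\infty\le C(\eps+e^{-8\delta t})$ and
\begin{align}
\EE\Bigl(\bigl[(\|Q_r-u_t\|_\infty-C\eps)^+\bigr]^2\Bigr)
&\le C\bigl(e^{-8\delta r}+N^{-2}\bigr),\label{relax}\\
\nn{Q_t-u_t}&\le C\,\frac{e^{-ct}+\sqrt\eps\,H_t}{\sqrt N},\label{data}\\
\nn{Q_r-Q_T}&\le C\Bigl(\frac{e^{-cr}+\sqrt{\eps H_T}}{\sqrt N}+\frac{H_T^2}N\Bigr).
\label{dyn}
\end{align}
\end{lem}

\begin{proof}
By the Chernoff bound, the event $\Omega=\{R^N_0(k_t)\le\eps\}$ satisfies
$\PP(\Omega^c)\le e^{-N\eps/6}\le CN^{-2}$. All coordinates lie in $[0,1]$, so
the contribution of $\Omega^c$ is absorbed in each bound, and we work on
$\Omega$. There, (\ref{init}) and Lemma~\ref{apriori}(c) give
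\begin{equation}\label{mean}
\EE\bigl(\Psi(R^N_{t-s})\mid R^N_0\bigr)\le Ce^{\delta s/2},\qquad 0\le s\le t .
\end{equation}
Lemma~\ref{apriori}(a) now gives the bound on $u_t-\ut$. It also gives
(\ref{relax}), since a number in $[0,1]$ dominates its square.

Let $y=R^N_0-u_0$. The segment from $u_0$ to $R^N_0$ is $t$-good, so by
Lemma~\ref{deriv}
\[
\|Q_t-u_t\|_\infty\le Ce^{-7\delta t}\sum_{k<k_t}\sigma^k|y(k)|
+C(1+tB^2)\sup_{k\ge k_t}|y(k)| .
\]
We have $\EE(y(k)^2)\le u_0(k)/N$. Moreover $y(k)/(1-u_0(k))$ is a reverse
martingale for $k\ge k_t$, and the Doob inequality gives
$\EE(\sup_{k\ge k_t}y(k)^2)\le C\eps/N$. This proves (\ref{data}).

For (\ref{dyn}), fix $k$. We have $\frac d{ds}\phi_s(v)=D\phi_s(v)F(v)$. By the
Dynkin formula, $Q_r(k)-Q_T(k)$ is the sum of $\int_r^Td_s(R^N_{t-s})\,ds$ and of
a martingale increment with bracket $\int_r^Tq_s(R^N_{t-s})\,ds$, where
\begin{align*}
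q_s(v)&=N\sum_{j,\pm}F^N_\pm(v)(j)\,\bigl[\phi_s(v\pm e_j/N)-\phi_s(v)\bigr](k)^2,\\
d_s(v)&=N\sum_{j,\pm}F^N_\pm(v)(j)\,
\bigl[\phi_s(v\pm e_j/N)-\phi_s(v)\mp D\phi_s(v)e_j/N\bigr](k)\\
&\qquad+\alpha\bigl[D\phi_s(v)\,\partial(\pi_N(v)-v^L)\bigr](k).
\end{align*}
Expanding $\pi_N(x)=\prod_i\bigl(x+(x-1)i/(N-i)\bigr)$ as in \cite{G03}, we find
$\pi_N(1)=1$ and
\begin{equation}\label{pi}
N|\pi_N(x)-x^L|\le C\max(x,1/N)^{L-1}\le C\bigl(B+(x-\eps)^+\bigr),
\qquad 0\le x\le1 .
\end{equation}
The numbers $F^N_\pm(v)(j)$ have sum at most $\alpha+\beta$. So the Taylor formula
and Lemma~\ref{deriv} give, for every state $v$,
\begin{equation}\label{crude}
Nq_s(v)\le C,\qquad N|d_s(v)|\le C(1+s).
\end{equation}

Suppose now that $\Psi(v)\le e^{\delta s}$. An upward jump at $j$ requires
$v(j)+1/N\le v(j-1)$, and thus multiplies $\Psi$ by at most $1+\sigma$. Hence all
the segments along which the Taylor formula is used are $s$-good. The indices $j$
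with $\sigma^j\le e^{2\delta s}$ contribute at most $Ce^{-3\delta s}$ to $Nq_s$
and to $N|d_s|$. If $j_0$ is the first of the other indices, then
\[
\sum_{j\ge j_0,\pm}F^N_\pm(v)(j)\le(\alpha+\beta)\,v(j_0-1)\le C(\eps+e^{-\delta s}).
\]
For these indices we bound the first derivative by $C\omega(s)$ and the second by
$C(\eps^{L-2}\omega(s)H_s+\omega(s)^2)$. By (\ref{pi}), the last term in $Nd_s$
is at most $C(B\omega(s)+e^{-6\delta s})$. Since $B\le\omega(s)$ and
$e^{-\delta s}\le C\omega(s)^2$, we obtain for $s\le T$
\begin{equation}\label{fine}
Nq_s(v)\le C\bigl(\eps\omega(s)^2+e^{-\delta s}\bigr),\qquad
N|d_s(v)|\le CH_T\,\omega(s)^2 .
\end{equation}
By (\ref{mean}), the event $\{\Psi(R^N_{t-s})>e^{\delta s}\}$ has conditional
probability at most $Ce^{-\delta s/2}$. We use (\ref{crude}) on this event and
(\ref{fine}) elsewhere. Integrating in $s$, with the Minkowski inequality and
(\ref{omega}), gives (\ref{dyn}).
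\end{proof}

\begin{lem}\label{main}
If $(N,t,\eps)$ is admissible, $0\le r\le t$, and
$\Delta=t\,\eps^{1/\gamma_c}N^{-1/2}$, then
\[
\nn{Q_r-u_t}\le C\Bigl(\frac{e^{-cr}+\eps^{1/3}}{\sqrt N}+\min(\eps,\Delta)\Bigr).
\]
\end{lem}

\begin{proof}
We have $\Delta=tB^2\sqrt{\eps/N}$, $N^{-1/2}\le\sqrt\eps$ and
$\sqrt\eps\log^2(1/\eps)\le C\eps^{1/3}$. Hence
\[
\frac{\sqrt\eps\,H_t}{\sqrt N}+\frac{H_t^2}N
\le C\Bigl(\Delta+\frac{\Delta^2}\eps+\frac{\eps^{1/3}}{\sqrt N}\Bigr),
\]
and if $\Delta\le\eps$ the result follows from (\ref{data}) and (\ref{dyn}) with
$T=t$. If $\Delta>\eps$, let $T=\min(t,\delta^{-1}\log(1/\eps))$, for which
$H_T\le C\log(1/\eps)$. When $T=t$, use (\ref{data}) and (\ref{dyn}) again. When
$T<t$, (\ref{relax}) gives $\nn{Q_r-u_t}\le C\eps$ for $r\ge T$, and (\ref{dyn})
then covers $r<T$.
\end{proof}

Let $\eps(N,t)$ be the least multiple of $1/N$ which is at least
$\max\{2u_0(k_t),N^{-3/4}\}$. It tends to $0$ as $\min(N,t)\to\infty$, and gives
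an admissible triple for $\min(N,t)$ large. Moreover
\begin{equation}\label{alt}
\eps(N,t)\le2N^{-3/4}\quad\text{or}\quad\eps(N,t)\le4u_0(k_t).
\end{equation}
The next lemma is the argument of \cite{G03} with a centering which depends on
$N$.

\begin{lem}\label{local}
(a) Let $T<\infty$. For any law of $R^N_0$ and any random $v,v'\in\mathcal W$,
\[
\nn{\sup_{s\le T}|R^N_s-\phi_s(R^N_0)|\,}\le C_TN^{-1/2},\qquad
\nn{\sup_{s\le T}|\phi_s(v)-\phi_s(v')|\,}\le C_T\nn{v-v'}.
\]
(b) Let $u_0\in\mathcal V$ and $s_N\to\infty$. The conditional law of
$\bigl(\sqrt N(R^N_{s_N+s}-\phi_s(R^N_{s_N}))\bigr)_{s\ge0}$ given $R^N_{s_N}$
converges weakly on $\DD(\RR_+,L_2(w))$, in probability, to the law of $Y$.
\\
(c) As $r\to\infty$, $(Y_{r+s})_{s\ge0}$ converges in law to $\tilde Z$.
\end{lem}

\begin{proof}
By (\ref{diff}), $Y^N_s=\sqrt N(R^N_s-\phi_s(R^N_0))$ satisfies
\[
Y^N_s=\int_0^s\lin_{b^N_q}Y^N_q\,dq+\sqrt N\int_0^s(F^N-F)(R^N_q)\,dq+M^N_s .
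\]
Here $0\le b^N\le\alpha L$ and $\|F^N-F\|_\infty\le C/N$. The $M^N(k)$ are
orthogonal martingales with jumps $\pm N^{-1/2}$ and brackets
$\int_0^s(F^N_++F^N_-)(R^N_q)(k)\,dq$. The Doob inequality and the Gronwall Lemma
give the first bound in (a), and the second is proved in the same way.

By Lemmas~\ref{noise} and \ref{main}, $R^N_{s_N}\to\ut$ in probability
coordinatewise, hence uniformly by monotonicity. By the Markov property, it
suffices for (b) to consider deterministic $R^N_0\to\ut$. Then (a) shows that
$b^N_q(k)\to\alpha L\ut(k)^{L-1}$ and that the brackets converge to those of $M$.
By the martingale CLT (Theorem~7.1.4 in \cite{EK}), any finite set of coordinates
of $M^N$ converges in law to those of $M$. So $Y^N$ is tight for the product
topology, and its limit points are continuous solutions of
$Y_s=\int_0^s\lint Y_q\,dq+M_s$ with $\nn{\sup_{s\le T}|Y_s|\,}<\infty$. The
Gronwall Lemma gives uniqueness in this class. By (a) and
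$\sum_k1/w(k)<\infty$, the convergence holds in $\DD(\RR_+,L_2(w))$.

Lastly, Lemma~\ref{linear}(a) gives
$\|e^{s\lint}e_j\|_\infty\le C\sigma^je^{-cs}$, and
$\sum_j\sigma^{2j}\ut(j)<\infty$. So the integrals (\ref{ou}) converge, and
$\nn{\tilde Z_r-Y_r}\le Ce^{-cr}$. The Gronwall Lemma and stationarity give (c).
\end{proof}

{\em End of the proof of Theorem~\ref{upper}\/}.
(a) Lemma~\ref{local}(a) covers bounded times, so we may assume that
$\eps=\eps(N,t)$ gives an admissible triple. By Lemma~\ref{main} with $r=0$, it
is enough to show that $\Delta=O(N^{-\kappa})$ when $\eps>2N^{-\kappa}$. In that
case (\ref{alt}) gives $t=O(\eps^{-1/\gamma})$, and so
\[
\Delta=O\bigl(\eps^{1/\gamma_c-1/\gamma}N^{-1/2}\bigr)
=O\bigl(N^{\kappa(1/\gamma-1/\gamma_c)-1/2}\bigr)=O(N^{-\kappa}).
\]

(b) Take $t=t_N$ and $\eps=\eps(N,t_N)$. By (\ref{alt}) and the hypothesis,
$\sqrt N\min(\eps,\Delta)=\min(\sqrt N\eps,\,t\eps^{1/\gamma_c})\to0$. Hence
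$\limsup_N\sqrt N\,\nn{Q_r-u_t}\le Ce^{-cr}$ for each $r$. Write
\begin{equation}\label{split}
Z^N_{t+s}=\sqrt N\bigl(R^N_{t+s}-\phi_{r+s}(R^N_{t-r})\bigr)
+\sqrt N\bigl(\phi_s(Q_r)-\phi_s(u_t)\bigr).
\end{equation}
Let $N\to\infty$ and then $r\to\infty$. By Lemma~\ref{local}, the first term
converges in law to $\tilde Z$. The second tends to $0$ in $L_2(w)$, in
probability and locally uniformly in $s$.
\hfill$\Box$

\section{The proof of the lower bounds}\label{S4}

\subsection{A single shock}

For an integer $n\ge1$ and $0\le a'\le a\le1$, let $v^{a,a'}\in\mathcal W$ be
equal to $a$ on $\{1,\dots,n\}$ and to $a'$ beyond $n$. We follow the shock
through the net number of departures per queue,
\[
I_t(v)=\int_0^t\bigl(\beta\phi_s(v)(1)-\alpha\bigr)\,ds .
\]
The supersolution used below imitates the Hopf-Cole solution of the Burgers
equation~\cite{Hopf}.

\begin{lem}\label{outflow}
The function $I_t$ is concave on $\mathcal W$. If $0<a\le\eps_0$ and
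$0\le a'\le a/2$, then for all $n$ and $t$
\[
\Bigl|I_t(v^{a,a'})-\min\bigl\{J(a)t,\ J(a')t+(a-a')n\bigr\}\Bigr|\le Ca^{2-L}.
\]
\end{lem}

\begin{proof}
Let $S_t(k)=-I_t(v)-\sum_{j=1}^k\phi_t(v)(j)$ for $k\ge0$. Summing (\ref{ode})
gives $\dot S=\mathcal H(S)$, where
\[
\mathcal H(S)(0)=\alpha-\beta\,\partial S(1),\qquad
\mathcal H(S)(k)=\alpha\bigl(\partial S(k)\bigr)^L-\beta\,\partial S(k+1),\quad k\ge1 .
\]
This equation has a comparison principle for sub- and supersolutions with
$0\le\partial S\le1$. Indeed, $S-S'$ grows at most linearly in $k$, and
$\mathcal H(S)-\mathcal H(S')$ is the image of $S-S'$ by a birth and death
generator with bounded rates. As $\mathcal H$ is convex, a convex combination of
solutions is a supersolution. Since $S_0$ is affine in $v$, it follows that
$S_t(0)=-I_t(v)$ is convex in $v$.

Take $v=v^{a,a'}$, so that $S_0(k)=\max\{-ak,\,-a'k-(a-a')n\}$. Two exact
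solutions are
\[
\ell_t(k)=-J(a)t-\sum_{j=1}^k\ut^a(j),\qquad
\ell'_t(k)=-J(a')t-(a-a')n-\sum_{j=1}^k\ut^{a'}(j).
\]
By Lemma~\ref{profile}, $|S_0-\max(\ell_0,\ell'_0)|\le C$. Hence
$S_t\ge\max(\ell_t,\ell'_t)-C$.

For the opposite bound, let $0<\nu\le1$ and
$\chi(x)=\nu^{-1}\log(1+e^{\nu x})$, and set $\bar S=\ell'+\chi(\ell-\ell')$.
Then $0\le\bar S-\max(\ell,\ell')\le\nu^{-1}\log2$, and
$\ut^{a'}(k)\le\partial\bar S(k)\le\ut^a(k)$ for $k\ge1$. Fix $(t,k)$ and let
$p=\chi'(\ell_t(k)-\ell'_t(k))$, so that
\[
\frac d{dt}\bar S_t(k)=p\,\mathcal H(\ell_t)(k)+(1-p)\,\mathcal H(\ell'_t)(k).
\]
We have $\chi''=\nu\chi'(1-\chi')$ and $|\chi'''|\le\nu\chi''$. The Taylor
formula and Lemma~\ref{profile} give
\[
\bigl|\partial\bar S_t(j)-p\,\ut^a(j)-(1-p)\,\ut^{a'}(j)\bigr|\le C\nu p(1-p)a^2,
\qquad j\in\{k,k+1\},\ j\ge1 .
\]
Next, for $x\ge x'\ge0$,
\[
px^L+(1-p)x'^L-\bigl(px+(1-p)x'\bigr)^L\ge p(1-p)\,x^{L-2}(x-x')^2 ,
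\]
because the second divided difference of the $L$-th power is the sum of all
monomials of degree $L-2$ in the three nodes. For $k\ge1$ we use this with
$x=\ut^a(k)\ge a$ and $x'=\ut^{a'}(k)\le x-a/4$, and obtain
\[
\frac d{dt}\bar S_t(k)-\mathcal H(\bar S_t)(k)
\ge p(1-p)\bigl(\alpha a^L/16-C\nu a^2\bigr).
\]
This is nonnegative for $\nu=ca^{L-2}$ with $c$ small. For $k=0$ the left-hand
side is at least $-\psi(t)$, where
$\psi(t)=Ca^2\chi''(\ell_t(0)-\ell'_t(0))$. The argument of $\chi''$ moves at
speed $J(a)-J(a')\ge ca$, so $\int_0^\infty\psi\le Ca$. Thus
$\bar S_t+C+\int_0^t\psi$ is a supersolution which starts above $S_0$, and
$S_t\le\max(\ell_t,\ell'_t)+Ca^{2-L}$. Take $k=0$.
\end{proof}

Concavity turns this approximate formula into a lower bound on the response to an
arbitrarily small change in height.

\begin{lem}\label{response}
Let $0<a\le\eps_0/3$ and $0\le a'\le a/4$. Assume that $G=na^{2L-2}$ exceeds a
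large enough constant, and let $0<\eta\le a/G$. Then there is
$t\in[n/\beta,2n/\beta]$ such that
\[
\phi_t(v^{a+\eta,a'})(1)-\phi_t(v^{a,a'})(1)\ge c\,G\eta .
\]
\end{lem}

\begin{proof}
For $z\in[a/2,3a/2]$ write $I_t(z)=I_t(v^{z,a'})$. The minimum in
Lemma~\ref{outflow} passes from its first term to its second at time
\[
\tau(z)=\frac{n(z-a')}{J(z)-J(a')}=\frac{n}{\beta-\alpha m(z)},\qquad
m(z)=\sum_{i=0}^{L-1}z^ia'^{\,L-1-i}.
\]
We have $n/\beta\le\tau\le2n/\beta$ and $0<\tau'\le Cna^{L-2}$. Since
$a'\le z/2$, there is a constant $c_1>0$ such that
\begin{equation}\label{gap}
n-J'(z)\tau(z)=\alpha\tau(z)\bigl(Lz^{L-1}-m(z)\bigr)\ge c_1na^{L-1}.
\end{equation}
Let $\zeta=C_1a/G$, with a constant $C_1\ge1$ to be chosen, and assume
$G\ge2C_1$. Then $\eta\le\zeta\le a/2$. Set $t_1=\tau(a-\zeta)$ and
$t_2=\tau(a+\zeta)$. By Lemma~\ref{outflow} and the concavity of $J$,
\begin{align*}
\frac{I_{t_2}(a+\eta)-I_{t_2}(a)}\eta
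&\ge\frac{I_{t_2}(a+\zeta)-I_{t_2}(a)}\zeta\ge n-\frac{Ca^{2-L}}\zeta,\\
\frac{I_{t_1}(a+\eta)-I_{t_1}(a)}\eta
&\le\frac{I_{t_1}(a)-I_{t_1}(a-\zeta)}\zeta\le J'(a-\zeta)\,t_1+\frac{Ca^{2-L}}\zeta .
\end{align*}
Here $a^{2-L}/\zeta=na^{L-1}/C_1$. Subtracting and using (\ref{gap}), we get for
$C_1$ large enough
\[
\beta\int_{t_1}^{t_2}\bigl(\phi_s(v^{a+\eta,a'})(1)-\phi_s(v^{a,a'})(1)\bigr)\,ds
\ge\frac{c_1}2\,na^{L-1}\eta .
\]
The result follows, since $t_2-t_1\le Cna^{L-2}\zeta=CC_1a^{1-L}$.
\end{proof}

\subsection{Isolated steps in the initial law}

Let $\Gamma=2(\alpha L+\beta)$, and fix a constant
$A\ge\max\{\beta/c_0,\,1+2e\Gamma/\beta\}$. We say that $u_0$ has an {\em
isolated step} of height $a>0$ at $n$ if $u_0=a$ on $[n/A,n]$, and $u_0$ is
constant and at most $a/8$ on $(n,An]$.

\begin{lem}\label{step}
There is a constant $\Lambda_0\in(0,1]$ with the following property. Let
$u_0\in\mathcal V$, and let $N\to\infty$ along some sequence. Assume that $u_0$
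has isolated steps of heights $a=a_N$ at $n=n_N\to\infty$, and that
\[
\Lambda:=\frac{n\,a^{1/\gamma_c}}{a\sqrt N}\le\Lambda_0,\qquad
\liminf\Lambda>0,\qquad \liminf n\,a^{1/\gamma_c}>0 .
\]
Then there are deterministic times $t_N\in[n/\beta,2n/\beta]$ such that:
\\
(a) if $a\sqrt N\to\infty$, then
$\liminf_N\inf_m\PP(|R^N_{t_N}(1)-m|\ge c\Lambda a)\ge1/20$;
\\
(b) if $a\sqrt N$ is bounded, then the conclusions of Theorem~\ref{lower}(b)
hold.
\end{lem}

\begin{proof}
Let $G=na^{2L-2}$ and $\eta=\sqrt{a/N}$, so that $G\eta=\Lambda a\le a$. The
hypotheses imply that $a\to0$, that $\Lambda a\sqrt N$ is bounded away from $0$,
and that $n\ge G=\Lambda\sqrt{Na}$ is at least of order $N^{1/4}$. In what
follows $N$ is large.

Let $a'$ be a median of $R^N_0(n+1)$. The Markov inequality gives $a'\le a/4$.
Lemma~\ref{response} provides a time $t=t_N$ and a constant $c_2>0$ such that
\[
g_+-g_-\ge c_2\Lambda a,\qquad\text{where}\quad
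g_+=\phi_t(v^{a+\eta,a'})(1),\quad g_-=\phi_t(v^{a,a'})(1).
\]
Let $\eps=\lceil2Na\rceil/N\le3a$. Since $k_t\ge n/A$, the triple $(N,t,\eps)$ is
admissible.

{\em The effect of the initial data.} Let
\[
E_+=\{R^N_0(n)\ge a+\eta,\ R^N_0(n+1)\ge a'\},\qquad
E_-=\{R^N_0(n)\le a,\ R^N_0(n+1)\le a'\}.
\]
Two increasing, or two decreasing, events of independent variables are
nonnegatively correlated (the Harris inequality). Since $Na\to\infty$ and
$a\to0$, the binomial CLT gives $\liminf\PP(E_\pm)\ge0.07$.

Almost surely, $R^N_0$ coincides on $[n/A,An]$ with
$v^*=v^{R^N_0(n),R^N_0(n+1)}$. With probability tending to $1$ we have
$R^N_0(n)\le\eps$, and then the segment from $R^N_0$ to $v^*$ is $t$-good by
(\ref{init}). By Lemma~\ref{deriv}, the coordinates below $n/A$ contribute at
most $Ce^{-6\delta t}$ to $|Q_t(1)-\phi_t(v^*)(1)|$. The operators $\lin_b$ are
tridiagonal, with norm at most $\Gamma$ on $\ell_\infty$. So the series expansion
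of the propagator bounds the contribution of the coordinates above $An$ by
\[
\sum_{i\ge An-1}\frac{(\Gamma t)^i}{i!}\le e^{e\Gamma t-An+1}\le e^{1-n}.
\]
Both errors are $o(\Lambda a)$. Since the flow preserves order, outside an event
of vanishing probability we have
\begin{equation}\label{sep}
Q_t(1)\ge g_+-o(\Lambda a)\ \text{ on }E_+,\qquad
Q_t(1)\le g_-+o(\Lambda a)\ \text{ on }E_- .
\end{equation}

{\em The effect of the later noise.} Let $T=\delta^{-1}\log(1/\eps)$. Then
$T\to\infty$, $T=O(\log N)$ and $T\le t$. We have $H_t\le CG$, so (\ref{dyn})
gives
\[
\nn{Q_T-Q_t}\le C\Bigl(\frac{e^{-cT}}{\sqrt N}+\frac{\Lambda a}{\sqrt G}+\Lambda^2a\Bigr)
\le\bigl(C\Lambda_0+o(1)\bigr)\Lambda a .
\]
By the Chebyshev inequality, we can fix $\Lambda_0$ so small that
$\PP(|Q_T(1)-Q_t(1)|>c_2\Lambda a/8)\le0.01$ for large $N$. By (\ref{sep}), each
of the events $\{Q_T(1)\ge g_+-c_2\Lambda a/4\}$ and
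$\{Q_T(1)\le g_-+c_2\Lambda a/4\}$ then has probability at least $1/20$.

Set $\xi_{N,r}=\sqrt N(Q_r-u_t)(1)$ and $\xi_N=\xi_{N,T}$. We have just shown
that
\begin{equation}\label{spread}
\inf_m\PP\bigl(|\xi_N-m|\ge c_2\Lambda a\sqrt N/4\bigr)\ge1/20 .
\end{equation}
Moreover $H_T\le C\log(1/\eps)$, so (\ref{relax}) and (\ref{dyn}) give, for each
$r\ge0$,
\begin{equation}\label{close}
\PP\bigl(|\xi_N|\le Ca\sqrt N\bigr)\to1,\qquad
\limsup_N\EE\bigl((\xi_{N,r}-\xi_N)^2\bigr)\le Ce^{-cr}.
\end{equation}

{\em Conclusion.} Since $\xi_{N,0}=Z^N_t(1)$, statement (a) follows from
(\ref{spread}) and from (\ref{close}) with $r=0$.

In case (b), $\xi_N$ and $Z^N_t(1)$ are tight by (\ref{close}). Take any
subsequence along which $\xi_N$ converges in law. The limit $\xi$ is bounded by
(\ref{close}) and nonconstant by (\ref{spread}). The variable $\xi_{N,r}$ is a
function of $R^N_{t-r}$. Hence (\ref{split}) with $s=0$ and Lemma~\ref{local}(b)
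give, for real $x$,
\[
\EE\bigl(e^{ixZ^N_t(1)}\bigr)=\EE\bigl(e^{ixY_r(1)}\bigr)\,
\EE\bigl(e^{ix\xi_{N,r}}\bigr)+o(1).
\]
Let $N\to\infty$ and then $r\to\infty$. By (\ref{close}) and
Lemma~\ref{local}(c), $Z^N_t(1)$ converges in law to the independent sum
$\tilde Z_0(1)+\xi$. If this sum were Gaussian, the characteristic function of
$\xi$ would be a quotient of two Gaussian ones. Then $\xi$ would be Gaussian,
hence constant or unbounded, a contradiction.
\end{proof}

{\em End of the proof of Theorem~\ref{lower}\/}.
Take $\Theta>A$ with $\Theta^\gamma\ge8$. At each $n=\Theta^i$, $i\ge1$, there is
an isolated step of height $a=n^{-\gamma}$, and $na^{1/\gamma_c}\ge1$. For this
step $\Lambda=n^{\gamma/(2\kappa)}N^{-1/2}$, where $0<\gamma/(2\kappa)<1$. For
each large $N$, choose the largest $i$ such that $\Lambda\le\Lambda_0$. Then
$\Lambda\ge\Lambda_0/\Theta$, $n\asymp N^{\kappa/\gamma}$ and
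$a\asymp N^{-\kappa}$. Lemma~\ref{step}(a) applies if $\gamma<\gamma_c$, and
Lemma~\ref{step}(b) if $\gamma=\gamma_c$.
\hfill$\Box$

\medskip
{\em End of the proof of Theorem~\ref{iff}\/}.
Both conditions are sufficient by Theorem~\ref{upper}. To prove that they are
necessary, choose $n_i\to\infty$ and $a_i\le h(n_i)$ as follows.
\begin{enumerate}
\item If $\limsup k^{\gamma_c}h(k)=\infty$, take $a_i=h(n_i)$ with
$n_ia_i^{1/\gamma_c}\to\infty$. This will serve for (a).
\item If $\limsup k^{\gamma_c}h(k)>\theta>0$, take $a_i=\theta n_i^{-\gamma_c}$.
This will serve for (b).
\end{enumerate}
Passing to a subsequence, we may assume that $n_{i+1}>An_i$ and
$a_{i+1}\le a_i/8$. With $n_0=0$, let $u_0(0)=1$ and $u_0=a_i$ on
$(n_{i-1},n_i]$. Then $u_0\le h$, and $u_0$ has an isolated step at each $n_i$.
Let $N_i$ be the least integer for which $\Lambda\le\Lambda_0$ at the $i$-th
step. Then $N_i\to\infty$, $\Lambda\to\Lambda_0$, and
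$a_i\sqrt{N_i}\sim n_ia_i^{1/\gamma_c}/\Lambda_0$. In the first case
Lemma~\ref{step}(a) rules out tightness. In the second, Lemma~\ref{step}(b) gives
a non-Gaussian limit point.
\hfill$\Box$

\end{document}
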